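# Approximate proximal algorithms for generalized variational inequalities with bounded monotone operators: the sharp rate for sparse averages

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the approximate proximal algorithm with outer approximations for a solvable monotone variational inequality in Hilbert space. The operator is bounded on bounded subsets of the feasible set, and its sum with the normal cone is maximal monotone. The steps are nonsummable but otherwise arbitrary, while the errors and the step-weighted constraint violations are summable. Divide the run into epochs of unit total step length. We prove that the average of the iterates over any $k$ epochs, however sparse, lies within $O((\log k)^{-1/2})$ of a point that passes the solution test for paramonotone operators with the same tolerance. The constant does not depend on the dimension. This order is best possible, already for unconstrained problems with Lipschitz piecewise affine operators. For paramonotone operators we deduce that the total step length spent outside a weak neighbourhood of the solution set is bounded, uniformly over all step sequences and all bounded starting points and error sums.

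*Keywords:* Generalized variational inequalities; Paramonotone operators; Approximate proximal algorithms; Sparse averages; Dimension-free rates

## 1. Introduction and preliminaries

Throughout, $H$ is a real Hilbert space, $\Omega\subset H$ is nonempty, closed and convex, and $T:D(T)\subset H\to2^H$. The generalized variational inequality $\mathrm{GVI}(T,\Omega)$ asks for $x^*\in\Omega$ and $u^*\in T(x^*)$ such that
$$\langle u^*,x-x^*\rangle\ge0,\quad\forall x\in\Omega.\tag{1.1}$$
We write $S^*$ for its solution set.

Burachik, Lopes and Svaiter [1] approached this problem by replacing $\Omega$ with larger sets $\Omega_n$. Ceng, Lai and Yao [2] added a proximal term with weight $\lambda_n$ and proved weak convergence for paramonotone and pseudomonotone $T$. They assume that $\{\lambda_n\}$ is bounded, that one solution also solves every outer problem, and that all weak accumulation points are feasible. In these methods a solution $z$ is recognized by the test
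$$z\in\Omega,\qquad u\in T(z),\qquad\langle u,z-x^*\rangle\le0,\tag{1.2}$$
where $x^*\in S^*$ is fixed.

The difficulty is to transfer the test from the iterates to their weak accumulation points. These points are strong limits of averages along subsequences over which one has no control. If $T$ is affine or a subdifferential, Jensen's inequality handles such averages. In general it does not. On $\mathbb R\times\ell^2$, let
$$T(s,w)=(s-2\|Dw\|,\,w),\qquad D=\operatorname{diag}(1-1/j)_{j\ge1}.\tag{1.3}$$
This operator is Lipschitz, and it is strictly monotone because $\|Dw\|<\|w\|$ for $w\ne0$. If $b_j$ is the $j$th unit vector, then $\langle Tx,x\rangle=2/j$ at $x=(1,b_j)$. Yet the averages of these points tend to $(1,0)$, where the value is $1$.

Earlier work avoids this difficulty in two ways. One is an additional hypothesis, such as $\sum\lambda_n^{-2}=\infty$ [3] or Bruck's demipositivity [4], which (1.3) violates; see the survey [5]. Bruck [6] also gave conditions under which the weak limit set of a nonexpansive orbit is invariant. The other is to restrict the averages. The ergodic theorems of Baillon [7] and Brézis and Browder [8], and the ergodic rates of Monteiro and Svaiter [9], use consecutive iterates or almost shift-invariant weights.

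In this paper we determine the worst case over averages along arbitrary sets of epochs. We assume that $T$ is bounded on bounded subsets of $\Omega$, that its sum with the normal cone is maximal monotone, and that errors and step-weighted constraint violations are summable.

- Every average over $k$ epochs satisfies (1.2) up to $O((\log k)^{-1/2})$ (Theorem 2.1).
- If $T$ is paramonotone, the time spent outside a weak neighbourhood of $S^*$ is uniformly bounded (Theorem 3.1).
- The order $(\log k)^{-1/2}$ cannot be improved (Theorem 4.1).

Our hypotheses replace the three assumptions of [2] listed above, but are not implied by them. We do not treat the Bregman algorithm of [2].

The main new tool is an inequality for two orbits of a nonexpansive mapping (Lemma 2.1). Its proof borrows the Hilbert-kernel test for triangular truncation; see Kwapień and Pełczyński [10]. We also use the transportation formula and the Brøndsted–Rockafellar argument for enlargements [11], and the standard comparison of proximal sequences with semigroups [5,12].

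Recall that $T$ is

(i) *monotone* if $\langle u-v,x-y\rangle\ge0$ whenever $u\in T(x)$ and $v\in T(y)$;

(ii) *paramonotone* on $\Omega$ if it is monotone and equality in (i), with $x,y\in\Omega$, forces $u\in T(y)$ and $v\in T(x)$.

We denote the normal cone of $\Omega$ by $N_\Omega$ and the projection onto $\Omega$ by $P$.

**Proposition 1.1** ([13, Proposition 4]). *If $T$ is paramonotone on $\Omega$ and $x^*\in S^*$, then (1.2) implies $z\in S^*$.*

**Proposition 1.2** ([14, Theorem 3.1], [12]; see [5, Section 2]). *Let $A$ be maximal monotone with $0\in A(0)$, let $J_\gamma=(I+\gamma A)^{-1}$, and let $v_0\in A(z_0)$.*

(i) *There is a unique Lipschitz curve $\xi(t)=S_tz_0$ with $\xi(0)=z_0$ and $-\xi'\in A(\xi)$ a.e. It satisfies $\|\xi'\|\le\|v_0\|$ a.e. The maps $S_t$ form a semigroup of nonexpansive self-mappings of $D(A)$ fixing $0$.*

(ii) *Let $z_n=J_{\gamma_n}z_{n-1}$ and $v_n=(z_{n-1}-z_n)/\gamma_n\in A(z_n)$, where $\gamma_n>0$. Then $\|v_n\|\le\|v_{n-1}\|$, $\|z_n\|^2+\gamma_n^2\|v_n\|^2\le\|z_{n-1}\|^2$, and*
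$$\|z_n-S_tz_0\|^2\le\|v_0\|^2\Big[\Big(t-\sum_{i=1}^n\gamma_i\Big)^2+\sum_{i=1}^n\gamma_i^2\Big],\quad\forall t\ge0.\tag{1.4}$$

## 2. Approximate proximal algorithm and its sparse averages

We impose the following conditions.

(B1) $T$ is monotone, $\Omega\subset D(T)$, $T$ is bounded on bounded subsets of $\Omega$, and $A:=T+N_\Omega$ is maximal monotone.

(B2) $S^*\ne\emptyset$. We fix a pair $(x^*,u^*)$ satisfying (1.1).

For example, (B1) holds for every monotone Lipschitz mapping on $H$. Note that $D(A)=\Omega$ and that $S^*=A^{-1}(0)$ is closed and convex.

**Algorithm 2.1** ([2]).

*Initialization.* Choose $x_0\in\Omega$.

*Iterations.* For $n\ge1$, given a closed convex set $\Omega_n\supset\Omega$, numbers $\lambda_n>0$ and $\varepsilon_n\ge0$, and an error $e_n\in H$, find $x_n\in\Omega_n\cap D(T)$ and $u_n\in T(x_n)$ with
$$\langle\lambda_n(x_{n-1}-x_n+e_n)-u_n,\;x_n-x\rangle\ge-\varepsilon_n,\quad\forall x\in\Omega_n.$$

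We put
$$\gamma_n=1/\lambda_n,\qquad t_n=\sum_{i=1}^n\gamma_i,\qquad d_n=\operatorname{dist}(x_n,\Omega),\qquad\eta_n=\|e_n\|+\gamma_n(\varepsilon_n+d_n),$$
with $t_0=0$, and we set $x(t)=x_n$ for $t\in(t_{n-1},t_n]$.

**Definition 2.1.** Let $B>0$ and let $k\ge2$ be an integer.

(a) A sequence generated by Algorithm 2.1 is *$B$-admissible* if $\sum\gamma_n=\infty$, $\|x_0-x^*\|\le B$ and $\sum\eta_n\le B$.

(b) The intervals $(j,j+1]$, $j=0,1,\dots$, are called *epochs*. A *$k$-average* of the sequence is a finite sum
$$\bar x=\sum_ja_j\int_j^{j+1}x(t)\,dt,\qquad0\le a_j\le\frac1k,\qquad\sum_ja_j=1.$$

Thus a $k$-average is a convex combination of iterates, and nothing is required of the positions of the epochs it uses.

In the proofs we translate so that $x^*=0$. Let $z\in\Omega$ and $v=u+\nu$, with $u\in T(z)$ and $\nu\in N_\Omega(z)$. Take $x=z$ in Algorithm 2.1. Monotonicity and the bound $\langle\nu,x_n-z\rangle\le\|\nu\|d_n$ give
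$$\langle x_{n-1}+e_n-\gamma_nv-x_n,\;x_n-z\rangle\ge-\gamma_n(\varepsilon_n+\|\nu\|d_n).\tag{2.1}$$
Equivalently,
$$\|x_n-z\|^2+\|x_{n-1}+e_n-\gamma_nv-x_n\|^2\le\|x_{n-1}+e_n-\gamma_nv-z\|^2+2\gamma_n(\varepsilon_n+\|\nu\|d_n).\tag{2.2}$$
For nonnegative sequences, induction shows that
$$r_n^2\le(r_{n-1}+a_n)^2+b_n\ \ \forall n\quad\Longrightarrow\quad r_n\le r_0+\sum_{i\le n}a_i+\Big(\sum_{i\le n}b_i\Big)^{1/2}.\tag{2.3}$$
Apply (2.2) with $z=v=0$ and $\nu=-u^*$. By (2.3), every $B$-admissible sequence satisfies
$$\|x_n\|\le R:=2B+\sqrt{2(1+\|u^*\|)B}.$$
Put
$$C=\{z\in\Omega:\|z-x^*\|\le R\},\qquad U=\sup\{\|u\|:u\in T(z),\ z\in C\}.$$
The maps $S_t$ and $J_\gamma$ leave $C$ invariant, and trajectories starting in $C$ are $U$-Lipschitz. The letter $c$ denotes constants depending only on $B$, $R$ and $U$.

**Remark 2.1.** The condition $\sum\gamma_nd_n<\infty$ is vacuous when $\Omega_n=\Omega$. It can also be secured with a single cut per step. Let $\Omega$ be bounded, with $\|T\|\le U_0$ on $\Omega$. Suppose that $\sum(\gamma_n^2+\gamma_n\varepsilon_n+\|e_n\|)<\infty$ and that $d_{n-1}\le\kappa\operatorname{dist}(x_{n-1},\Omega_n)$ for some $\kappa\ge1$. The latter holds for Fukushima's half-spaces [15], which linearize at $x_{n-1}$ a Lipschitz convex constraint having a Slater point. Put $b_n=\|e_n\|+\gamma_nU_0$. Then (2.2), with $z=Px_{n-1}$ and $\nu=0$, yields
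$$d_n^2\le(d_{n-1}+b_n)^2-\Big(\frac{d_{n-1}}{\kappa}-b_n\Big)_+^2+2\gamma_n\varepsilon_n\le\Big(1-\frac1{4\kappa^2}\Big)d_{n-1}^2+(2+4\kappa^2)b_n^2+2\gamma_n\varepsilon_n.$$
Hence $\sum d_n^2<\infty$, and so $\sum\gamma_nd_n<\infty$.

The first lemma is the source of the logarithm.

**Lemma 2.1.** *Let $Q$ be a nonexpansive self-mapping of a subset of the ball $\{\|x\|\le R\}$, with $Q0=0$. Put $\Delta(p,q)=\|p-q\|^2-\|Qp-Qq\|^2$. For all $p,q$ in the domain and all sets $E,F$ of $k\ge2$ nonnegative integers each,*
$$\frac1{k^2}\sum_{n\in E}\sum_{j\in F}\Delta(Q^np,Q^jq)\le\frac{330R^2}{\log k}.\tag{2.4}$$

**Proof.** We may take $R=1$. Write $p_n=Q^np$, $q_j=Q^jq$ and $\Delta_{n,j}=\Delta(p_n,q_j)\in[0,4]$. Let
$$r=\lfloor k^{1/4}\rfloor,\qquad h=\sum_{a=1}^r\frac1a\ge\frac14\log k.$$
Set $g_a=1/a$ for $0<|a|\le r$, and $g_a=0$ for all other integers $a$. The classical bound $|\sum_{a=1}^r\sin(a\theta)/a|<2$ [16] and Parseval's identity give
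$$\sum_{l\in\mathbb Z}\Big\|\sum_{i=1}^rg_{i-l}y_i\Big\|^2\le16\sum_{i=1}^r\|y_i\|^2$$
for vectors or scalars $y_i$. Only the $3r$ indices $1-r\le l\le2r$ contribute. Therefore
$$\sum_l\Big\|\sum_{i=1}^rg_{i-l}y_i\Big\|\le4\sqrt3\,r\le7r\quad\text{whenever all }\|y_i\|\le1.\tag{2.5}$$

*Step 1: one block against one time.* Consider a block of times $n_1<\dots<n_r$, and call $w=n_r-n_1+1$ its width. Extend the notation by $n_l=n_1$ for $l<1$ and $n_l=n_r+1$ for $l>r$. Fix $j\ge w$. For $1\le i\le r$ and $l\in\mathbb Z$, put
$$q_{l,i}=q_{j+n_l-n_i},\qquad\psi_{l,i}=\|p_{n_l}-q_{l,i}\|^2,$$
and let
$$\beta(j)=\max_{l,i,i'}\big|\langle q_{l,i},q_{l,i'}\rangle-\langle q_{1,i},q_{1,i'}\rangle\big|\le2.$$

For fixed $i$, the function $t\mapsto\|p_t-q_{t+j-n_i}\|^2$ is nonincreasing on the integers $t\ge n_1$. It drops by $\Delta_{n_i,j}$ between $n_i$ and $n_i+1$. Hence $\psi_{i-a,i}-\psi_{i+a,i}\ge\Delta_{n_i,j}$ for every $a\ge1$. Dividing by $a$ and summing, we obtain
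$$h\sum_i\Delta_{n_i,j}\le\sum_{i,l}g_{i-l}\big(\|p_{n_l}\|^2+\|q_{l,i}\|^2-2\langle p_{n_l},q_{l,i}\rangle\big).$$

By (2.5), the first term in parentheses contributes at most $7r$. Since $\sum_ag_a=0$ and $\sum_a|g_a|=2h$, the second contributes at most $2rh\beta(j)$. For the third, expansion of the squared norms gives
$$\Big\|\sum_ig_{i-l}q_{l,i}\Big\|\le\Big\|\sum_ig_{i-l}q_{1,i}\Big\|+2h\sqrt{\beta(j)}.$$
By (2.5) again, it contributes at most $14r+12rh\sqrt{\beta(j)}$. Consequently
$$\frac1r\sum_{i=1}^r\Delta_{n_i,j}\le\frac{21}h+15\sqrt{\beta(j)}.\tag{2.6}$$
For $0\le j<w$ we define $\beta(j)=1$, so that (2.6) still holds.

*Step 2: $\beta$ is small on wider blocks.* For integers $t\ge w$, let
$$\Phi(t)=\sum_i\|q_{t+n_1-n_i}\|^2+\sum_{i<i'}\|q_{t+n_1-n_i}-q_{t+n_1-n_{i'}}\|^2.$$
Each summand is nonincreasing in $t$, and $0\le\Phi\le2r^2$. The vectors $q_{l,1},\dots,q_{l,r}$ are those occurring at $t=j+n_l-n_1\in[j,j+w]$. By polarization,
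$$\beta(j)\le\Phi(j)-\Phi(j+w),\quad\forall j\ge w.\tag{2.7}$$

Cut $E$ and $F$, in increasing order, into blocks of $r$ elements, leaving fewer than $r$ elements of each unused. Fix a block of $E$, of width $w$. Let $F'$ be the union of the blocks of $F$ whose width is at least $w$.

A set of $w$ consecutive integers meets at most two of these blocks. Indeed, if it met three, it would contain the middle one together with a point on either side. It therefore contains at most $2r$ elements of $F'$. In particular, when (2.7) is summed over $F'$, each decrement $\Phi(t)-\Phi(t+1)$ is counted at most $2r$ times. Including the indices $j<w$, we get
$$\sum_{j\in F'}\beta(j)\le2r+4r^3\le6r^3,\qquad\text{so}\qquad\sum_{j\in F'}\sqrt{\beta(j)}\le\sqrt{6r^3k}.\tag{2.8}$$

*Step 3: summation.* The same estimates hold with the two orbits interchanged. For each pair consisting of a block of $E$ and a block of $F$, apply (2.6) to the narrower block (either one in case of a tie) and to every time in the other. There are at most $2k/r$ blocks in all, and unused elements contribute at most $8rk$. By (2.8), the left side of (2.4) is at most
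$$\frac{21}h+30\sqrt{\frac{6r^3}k}+\frac{8r}k\le\frac{84}{\log k}+82k^{-1/8}\le\frac{330}{\log k},$$
because $k^{-1/8}\log k\le8/e<3$. $\square$

For $m\ge2$, let $Z_m\subset H\times H$ be the closed convex hull of all the points
$$\frac1m\sum_{i\in E}\int_i^{i+1}\big(\xi(t),-\xi'(t)\big)\,dt,\tag{2.9}$$
where $\xi(t)=S_tz$, $z\in C$, and $E$ is a set of $m$ nonnegative integers. Let $X_m$ be the projection of $Z_m$ onto the first factor.

Every $(y,v)\in Z_m$ satisfies $y\in C$ and $\|v\|\le U$. Hence $Z_m$ and $X_m$ are convex and weakly compact. They contain the origin. They decrease with $m$, since a mean over $m+1$ epochs is the average of its means over $m$ epochs.

**Lemma 2.2.** *Every $(y,v)\in Z_m$ satisfies*
$$\langle v,y\rangle\le\frac{R^2}{2m},\qquad\langle v-w,y-z\rangle\ge-\frac{165R^2}{\log m}\quad\text{whenever }w\in A(z).\tag{2.10}$$

**Proof.** For two trajectories $\xi,\zeta$ starting in $C$, put
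$$G(t,s)=-\langle\xi'(t)-\zeta'(s),\,\xi(t)-\zeta(s)\rangle,$$
which is nonnegative a.e. Let $\Delta$ be associated with $Q=S_1$. Then
$$\int_0^1G(t+\theta,s+\theta)\,d\theta=\tfrac12\Delta(\xi(t),\zeta(s)).$$
Splitting a unit square along its diagonal and using $G\ge0$, we find
$$\int_i^{i+1}\!\!\int_j^{j+1}G\,ds\,dt\le\frac12\int_0^1\Big[\Delta\big(Q^i\xi(0),Q^j\zeta(\sigma)\big)+\Delta\big(Q^i\xi(\sigma),Q^j\zeta(0)\big)\Big]d\sigma.$$
By Lemma 2.1, the mean of $G$ over the product of any two unions of $m$ epochs is at most $330R^2/\log m$.

By continuity it suffices to prove (2.10) for a finite convex combination $(y,v)$ of points (2.9). This is the expectation of a random point $(Y,W)$ of the graph of $A$: choose a term of the combination according to its weight, and then a uniformly distributed time in its $m$ epochs. If $(\tilde Y,\tilde W)$ is an independent copy, the preceding estimate gives
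$$0\le\mathbb E\langle W,Y\rangle-\langle v,y\rangle=\tfrac12\,\mathbb E\langle W-\tilde W,Y-\tilde Y\rangle\le\frac{165R^2}{\log m}.$$

Along each trajectory, $\langle-\xi',\xi\rangle$ is nonnegative and has integral at most $R^2/2$. Thus $\mathbb E\langle W,Y\rangle\le R^2/(2m)$, which proves the first inequality. The second follows from monotonicity and the identity
$$\langle v-w,y-z\rangle=\mathbb E\langle W-w,Y-z\rangle-\big(\mathbb E\langle W,Y\rangle-\langle v,y\rangle\big).\qquad\square$$

The next lemma reduces an admissible sequence to a controlled number of trajectories, whatever its steps.

**Lemma 2.3.** *Let $\{x_n\}$ be $B$-admissible and $0<\delta\le1$. Then $(0,\infty)$ is the disjoint union of a bounded set $G_0$ of measure at most $c\delta^{-8}$, a set $G_1$, and at most $c\delta^{-6}$ intervals, with the following properties.*

(a) *For each $t\in G_1$ there are $z\in C$ and $v\in A(z)$ with $\|x(t)-z\|\le c\delta$ and $\|v\|\le c\delta$.*

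(b) *For each of the intervals, with left endpoint $s$, there is $z\in C$ such that $\|x(t)-S_{t-s}z\|\le c\delta$ throughout the interval.*

**Proof.** Call an index $n$ *slow* if the property in (a) holds for $x_n$.

We first show that $n$ is slow if $\gamma_n\ge\delta^{-2}$. Since $Px_n\in C$, we have $z:=J_1Px_n\in C$, and $v:=Px_n-z\in A(z)$ has norm at most $U$ by Proposition 1.2. Thus $v=u+\nu$ with $u\in T(z)$, $\nu\in N_\Omega(z)$ and $\|\nu\|\le2U$. By (2.1),
$$\gamma_n(\|v\|^2-Ud_n)\le\gamma_n\langle v,x_n-z\rangle\le2R(2R+B)+(1+2U)B.$$
As $\gamma_nd_n\le B$, we get $\|v\|\le c\delta$ and $\|x_n-z\|\le d_n+\|v\|\le c\delta$.

Now partition the positive integers into the runs on which $\lfloor\delta^{-2}\sum_{i\le n}\eta_i\rfloor$ is constant. There are at most $1+B\delta^{-2}$ runs. In each run, let $N$ be the first index with $d_N\le\delta$. Discard the indices preceding $N$, or the whole run if there is no such $N$. The discarded steps have total length at most $B/\delta$. They are finite in number, because $\sum\gamma_n=\infty$ forces $N$ to exist in the last run.

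Put $z_N=Px_N$ and $z_n=J_{\gamma_n}z_{n-1}$ for the later indices of the run. Then $z_n\in C$, and $v_n=(z_{n-1}-z_n)/\gamma_n$ has norm at most $U$. Inequality (2.2), applied to $(z_n,v_n)$, gives
$$\|x_n-z_n\|^2\le(\|x_{n-1}-z_{n-1}\|+\eta_n)^2+2(1+2U)\eta_n.$$
Since $\sum_{N<i\le n}\eta_i\le\delta^2$, it follows from (2.3) that $\|x_n-z_n\|\le c\delta$.

The indices $n>N$ of the run with $\|v_n\|\le\delta$ are therefore slow. By Proposition 1.2(ii), the others are consecutive and satisfy $\sum\gamma_n^2\le R^2\delta^{-2}$. Divide them into at most $1+R^2\delta^{-4}$ pieces, according to the value of $\lfloor\delta^{-2}\sum_{N<i\le n}\gamma_i^2\rfloor$. Let $N'$ be the first index of a piece and $n$ a later one. By (1.4),
$$\|z_n-S_{t-t_{N'}}z_{N'}\|\le\sqrt2\,U\delta,\quad\forall t\in(t_{n-1},t_n].$$
So each piece, without its first index, gives an interval as in (b).

Only the indices $N$ and $N'$ remain, and there are at most $c\delta^{-6}$ of them. Each is either slow or has step less than $\delta^{-2}$. Discard those that are not slow. Finally, let $G_0$ be the set of times belonging to discarded indices, and let $G_1$ consist of all times not yet assigned. $\square$

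We can now prove the main estimate.

**Theorem 2.1.** *Suppose that (B1) and (B2) hold. For every $k$-average $\bar x$ of a $B$-admissible sequence there are $z\in\Omega$ and $u\in T(z)$ such that*
$$\|\bar x-z\|\le\frac c{\sqrt{\log k}},\qquad0\le\langle u,z-x^*\rangle\le\frac c{\sqrt{\log k}},\tag{2.11}$$
*where $c$ depends only on $B$, $R$ and $U$. If $T$ is single-valued and $L$-Lipschitz on $H$, then*
$$|\langle T\bar x,\bar x-x^*\rangle|\le\frac{c'}{\sqrt{\log k}},\tag{2.12}$$
*where $c'$ depends also on $L$.*

**Proof.** For $k<2^{17}$ we may take $(z,u)=(x^*,u^*)$. Otherwise let $m=\lfloor k^{1/17}\rfloor$. We claim that
$$\operatorname{dist}(\bar x,X_m)\le c/m.\tag{2.13}$$
The left side is convex in $\bar x$. Every weight vector in Definition 2.1 is a convex combination of uniform distributions on $k$ epochs. Hence we may assume that $\bar x$ is the mean of $x(t)$ over exactly $k$ epochs.

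Apply Lemma 2.3 with $\delta=m^{-2}$, and divide the union of these epochs into three parts.

(i) In each interval of Lemma 2.3(b), form as many disjoint groups of $m$ chosen epochs as it contains. The mean of $x(t)$ over a group lies within $c\delta$ of $X_m$, as one sees by restarting the trajectory at the beginning of the group's first epoch.

(ii) If $t\in G_1$, take $z$ as in Lemma 2.3(a). Then $\|S_sz-z\|\le cm\delta$ for $s\le m$. Using $E=\{0,\dots,m-1\}$ in (2.9), we get $\operatorname{dist}(x(t),X_m)\le cm\delta$.

(iii) The remaining times have measure at most $c\delta^{-8}+(m+2)c\delta^{-6}\le cm^{16}$. At these times $\operatorname{dist}(x(t),X_m)\le R$.

By convexity, $\operatorname{dist}(\bar x,X_m)\le cm\delta+cm^{16}/k$, which proves (2.13).

Choose $(y,v)\in Z_m$ with $\|\bar x-y\|\le c/m$. Put $z=J_1(y+v)$ and $w=y+v-z\in A(z)$. Then $\langle v-w,y-z\rangle=-\|y-z\|^2$, so Lemma 2.2 gives $\|y-z\|\le13R/\sqrt{\log m}$. Moreover,
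$$\langle w,z\rangle=\langle v,y\rangle+\langle y-z,y-v\rangle-\|y-z\|^2\le\frac{R^2}{2m}+\frac{13R(R+U)}{\sqrt{\log m}}.$$
Write $w=u+\nu$ with $u\in T(z)$ and $\nu\in N_\Omega(z)$. Since $\langle\nu,z\rangle\ge0$,
$$0\le\langle u^*,z\rangle\le\langle u,z\rangle\le\langle w,z\rangle.$$
This proves (2.11). Estimate (2.12) follows because $x\mapsto\langle Tx,x\rangle$ is $(U+2L\rho)$-Lipschitz on the ball of radius $\rho$. $\square$

## 3. Extension to individual iterates under paramonotonicity

Example (1.3) shows that points satisfying (1.2) approximately need not be weakly close to $S^*$. However, Lemma 2.1 compares two different orbits. For that reason Lemma 2.2 holds on convex sets containing the averages of all trajectories at once, and this gives a uniform conclusion.

**Theorem 3.1.** *Suppose that (B1) and (B2) hold and that $T$ is paramonotone on $\Omega$. For every $B>0$ and every weakly open set $V\supset S^*$ there is $\tau<\infty$ such that*
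$$\sum_{n\ge1:\;x_n\notin V}\frac1{\lambda_n}\le\tau\tag{3.1}$$
*for all $B$-admissible sequences. Moreover, each such sequence converges weakly to a solution of $\mathrm{GVI}(T,\Omega)$.*

**Proof.** We first observe that
$$\bigcap_mX_m\subset S^*.\tag{3.2}$$
If $y$ lies in the intersection, weak compactness provides $v$ with $(y,v)\in\bigcap_mZ_m$. Lemma 2.2 and the maximality of $A$ give $v\in A(y)$ and $\langle v,y\rangle\le0$. Removing the normal component of $v$, we obtain $u\in T(y)$ with $\langle u,y\rangle\le0$. Proposition 1.1 now gives $y\in S^*$.

The set $\{\|x\|\le R\}\setminus V$ is weakly compact and disjoint from the closed convex set $S^*$. It is therefore covered by finitely many half-spaces $\{\ell>3\beta\}$, where $\beta>0$ and $\ell$ is affine, $1$-Lipschitz and nonpositive on $S^*$. It suffices to bound the time spent in one of these half-spaces.

We begin with trajectories. Choose $\theta>0$ with $\theta U\le\beta/2$. Let $X_m^\theta$ be defined as $X_m$, with the same $C$ but with $\theta T$ in place of $T$. The corresponding semigroup is $S_{\theta t}$, and Lemma 2.2 and (3.2) apply to it. By weak compactness, some $X_m^\theta$ is disjoint from $\{\ell\ge\beta/2\}$.

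If a trajectory $S_tz$, $z\in C$, meets $\{\ell\ge\beta\}$ during $[\theta i,\theta(i+1)]$, then $\ell\ge\beta/2$ throughout that interval. By the choice of $m$, this happens for fewer than $m$ values of $i$. Hence
$$\operatorname{meas}\{t\ge0:\ell(S_tz)\ge\beta\}\le\tau_0:=m\theta,\quad\forall z\in C.\tag{3.3}$$

Next apply Lemma 2.3, with $\delta$ so small that $c\delta(\tau_0+1)\le\beta$. This choice does not depend on the sequence.

If $t\in G_1$ and $\ell(x(t))>3\beta$, then the point $z$ of Lemma 2.3(a) satisfies $\ell(z)>2\beta$. It follows that $\ell(S_sz)\ge\beta$ for $0\le s\le\tau_0+1$, contrary to (3.3). So $G_1$ contributes no time. On each interval of Lemma 2.3(b), the inequality $\ell(x(t))>3\beta$ implies $\ell>2\beta$ at the corresponding point of the trajectory. Thus
$$\operatorname{meas}\{t:\ell(x(t))>3\beta\}\le c\delta^{-8}+c\delta^{-6}\tau_0,$$
which proves (3.1).

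Finally, a Lipschitz trajectory satisfying (3.3) eventually stays in $\{\ell<2\beta\}$. Since $G_0$ is bounded and there are finitely many intervals, $\ell(x_n)\le3\beta$ for all large $n$. This holds for every $\beta>0$ and every affine $1$-Lipschitz $\ell$ that is nonpositive on $S^*$. Hence all weak accumulation points belong to $S^*$. For $p\in S^*$, inequality (2.2) and boundedness give
$$\|x_n-p\|^2\le\|x_{n-1}-p\|^2+O(\eta_n),$$
so $\lim_n\|x_n-p\|$ exists. Opial's lemma [17] now gives weak convergence. $\square$

## 4. Sharpness of the rate

The example below rests on a smoothed sawtooth function. It is bounded and rises abruptly once in each period, while the absolute sum of its Fourier coefficients is only logarithmic in the period.

**Theorem 4.1.** *For every sufficiently large $k$ there are a piecewise affine, strictly monotone, $8$-Lipschitz mapping $T$ on $H=\mathbb R^{4k}$ with $T0=0$, a point $x_0$ with $\|x_0\|\le3$, and a number $\lambda>0$ with the following property. The sequence generated by Algorithm 2.1 with $\Omega_n=\Omega=H$, $\lambda_n=\lambda$, $e_n=0$ and $\varepsilon_n=0$ has a $k$-average $\bar x$ such that*
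$$\langle T\bar x,\bar x\rangle\ge\frac1{9\sqrt{\log k}}.\tag{4.1}$$

**Proof.** *Step 1: a rotation.* Let $N=2k$. For $1\le l<N$, put $\omega_l=l/N$ and $\kappa_l=\frac2N(1-\frac lN)$. The normalized Fejér kernel
$$K(t)=\Big(\frac{\sin(t/2)}{N\sin(t/2N)}\Big)^2=\frac1N+\sum_l\kappa_l\cos\omega_lt$$
is nonnegative, has period $2\pi N$, and has integral $2\pi$ over a period. Define $\alpha>0$ by
$$\alpha^{-2}=\sum_l\frac{\kappa_l}{\omega_l}=2\sum_{l=2}^N\frac1l\sim2\log k.$$
We take $k$ so large that $1/N\le\alpha^2<1/16$.

Regard $\mathbb C^{N-1}$ as a real Hilbert space. Define a skew operator $M$ and vectors $b,v,a$ by
$$(Mw)_l=\mathrm i\,\omega_lw_l,\qquad b_l=\sqrt{\kappa_l\omega_l},\qquad v_l=\alpha\sqrt{\kappa_l/\omega_l},\qquad a=\mathrm i\,v.$$
Then $\|M\|\le1$, $\|b\|\le1$, $\|a\|=\|v\|=1$, $\langle a,b\rangle=0$ and $Ma=-\alpha b$. Also,
$$\langle b,e^{tM}v\rangle=\alpha\Big(K(t)-\frac1N\Big),\qquad|\langle a,e^{tM}v\rangle|=\alpha^2\Big|\int_0^t\Big(K(s)-\frac1N\Big)ds\Big|\le7\alpha^2.\tag{4.2}$$

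*Step 2: the operator.* For $x=(w,\rho,r)\in H=\mathbb C^{N-1}\times\mathbb R\times\mathbb R$, put
$$f=\alpha\rho,\qquad g=\langle b,w\rangle+\alpha/N,\qquad\mu=\min\{f,g\},$$
$$\varphi=\min\{(\langle a,w\rangle+\rho-7\alpha^2)_+,\,1/N\},\qquad\chi=(r-1+\mu)_+,$$
and define
$$T_0x=\big(-Mw+(\mu-f)b+\varphi a,\ \ \alpha\mu+\varphi,\ \ \chi\big).$$
This mapping is piecewise affine and vanishes at $0$. Its Lipschitz constant is at most $1+\sqrt2+2+1+\sqrt2<7$.

Let square brackets denote the difference of values at two points. Then
$$\langle[T_0x],[x]\rangle=[\mu]^2-[f-\mu][g-\mu]+[\varphi]\,[\langle a,w\rangle+\rho]+[\chi][r].$$
Since $f-\mu=(f-g)_+$ and $g-\mu=(g-f)_+$, we have $[f-\mu][g-\mu]\le0$. The term containing $[\varphi]$ is nonnegative, and $[\chi][r+\mu]\ge[\chi]^2$. Therefore
$$\langle[T_0x],[x]\rangle\ge[\mu]^2+[\chi][r]\ge[\mu]^2-[\mu][\chi]+[\chi]^2\ge0.\tag{4.3}$$
Thus $T_0$ is monotone.

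*Step 3: an approximate trajectory.* Let $t^*=N(1-8\alpha^2)>k$. Put $\rho(t)=1-t/N$ for $0\le t<t^*$ and $\rho(t)=0$ for $t\ge t^*$, and let
$$z(t)=\big(e^{(t+\pi N)M}v+\rho(t)a,\ \rho(t),\ 1\big).$$
Then $\|z(t)\|\le3$. By (4.2), along this curve
$$f=\alpha\rho(t)\ge0,\qquad g=\alpha K(t+\pi N)\ge0,\qquad\varphi=-\rho'(t)\quad(t\ne t^*).$$
Using $Ma=-\alpha b$, we find
$$z'+T_0z=\mu\,(b,\alpha,1)\quad(t\ne t^*).$$

For $t>t^*$ we have $\mu=0$. For $t<t^*\le N$ we have
$$0\le\mu\le\frac{\alpha}{N^2\cos^2(t/2N)}\le\frac{2\alpha}{N^2}.$$
The jump of $z$ at $t^*$ has norm $8\sqrt2\,\alpha^2$.

Let $\xi$ solve $\xi'=-T_0\xi$ with $\xi(0)=x_0:=z(0)$. Monotonicity gives $\frac d{dt}\|\xi-z\|\le\|z'+T_0z\|$ a.e. Hence
$$\|\xi(t)-z(t)\|\le4\alpha/N+8\sqrt2\,\alpha^2\le16\alpha^2,\quad\forall t\ge0.\tag{4.4}$$

*Step 4: the epochs.* Consider the $2k$ epochs with left endpoints
$$0,1,\dots,k-1\qquad\text{and}\qquad\lfloor(2j-1)\pi N\rfloor,\quad1\le j\le k.$$
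Let $\bar z$ and $\bar\xi$ be the means of $z$ and $\xi$ over their union.

On the first $k$ epochs, $f\ge\alpha/2$. On the others, $t+\pi N$ lies within $1$ of a multiple of $2\pi N$, so $g\ge4\alpha\sin^2(1/2)\ge\alpha/2$. The functions $f$ and $g$ are affine, and they are nonnegative along $z$. Thus at $\bar z$ we have $r=1$ and $\chi=\mu\ge\alpha/4$.

Applying (4.3) to the points $\bar z$ and $0$ gives $\langle T_0\bar z,\bar z\rangle\ge\alpha/4$. The function $x\mapsto\langle T_0x,x\rangle$ is $42$-Lipschitz on the ball of radius $3$. By (4.4), for large $k$,
$$\langle T_0\bar\xi,\bar\xi\rangle\ge\alpha/4-672\alpha^2\ge\alpha/5.$$

Finally, let $T=T_0+\sigma I$ with $0<\sigma\le1$. This mapping is strictly monotone and $8$-Lipschitz. Its trajectory from $x_0$ differs from $\xi(t)$ by at most $3\sigma t$. By (1.4), the proximal step function $x(t)$ tends to this trajectory uniformly on bounded intervals as $\lambda\to\infty$. Choose $\sigma$ small and then $\lambda$ large. The mean $\bar x$ of $x(t)$ over the chosen epochs is a $k$-average, and it satisfies $\langle T\bar x,\bar x\rangle\ge\alpha/6$. Since $\alpha\sim(2\log k)^{-1/2}$ and $6\sqrt2<9$, inequality (4.1) follows. $\square$

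**Remark 4.1.** The operators of Theorem 4.1 are paramonotone, and $B$, $R$, $U$ and $L$ are bounded independently of $k$. Hence $(\log k)^{-1/2}$ cannot be replaced by a smaller order in (2.12), nor simultaneously in the two bounds of (2.11). The order $1/\log k$ in Lemma 2.1 is also optimal: all other errors in the proof of Theorem 2.1 are $O(k^{-1/17})$, so a bound $o(1/\log k)$ in (2.4) would contradict (4.1). The numerical constants have not been optimized.
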